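\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\MP}{Mar\v{c}enko-Pastur}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\hA}{\widehat A}
\newcommand{\hY}{\widehat Y}
\newcommand{\bG}{\overline G}
\newcommand{\tf}{\widetilde f}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A \MP\ type theorem for nonlinear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting spectrum of the sample covariance matrix of a general high-dimensional stationary time series. No model is assumed for the dynamics, and the coordinates may be dependent. When the dimension is comparable to the sample size $n$, it is enough that one observation satisfies a second moment bound for quadratic forms and that the series forgets its past in $n^{1-\delta}$ steps. If the spectrum has a bounded second moment, $o(n)$ steps are allowed, and this is optimal. The limit solves an equation in which the Gram matrix of a short stretch of the series replaces the spectral density. We give a necessary and sufficient condition for the formula of the linear theory to remain valid, and we compute the limit for random coefficient autoregressions and for the random walk Metropolis algorithm.
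\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be consecutive observations of a stationary time series in $\R^p$, and let $F_n$ be the empirical spectral distribution (ESD) of
\[
 S_n=\frac1n\sum_{t=1}^n X_tX_t^\top .
\]
For independent observations and $p/n\to c\in(0,\infty)$, the limiting spectral distribution (LSD) is well understood. Following \citet{MP} and \citet{Sil}, \citet{BZ} showed that no model for the vector $X_t$ is needed. Concentration of its quadratic forms is enough. A strong form of such concentration even gives optimal local laws \citep{MM}, and elliptical data lead to a weighted equation \citep{EK}.

\citet{Yao} asked what temporal dependence does to the LSD. He considered coordinates which are independent copies of a linear process with spectral density $f$ (we take the innovations to be i.i.d.), and found for the Stieltjes transform $s$ the equation
\begin{equation}\label{yao}
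 z=-\frac1s+\frac1{2\pi}\int_0^{2\pi}\frac{d\lambda}{cs+\{2\pi f(\lambda)\}^{-1}};
\end{equation}
see also \citet{PS}. \citet{MPel} proved \eqref{yao} for independent copies of any regular process with finite variance. Arrays generated by a scalar random field or a scalar mixing sequence were treated by \citet{BMP} and \citet{Ban}. For vector linear processes, \citet{LAP} obtained the LSD when the coefficients are simultaneously diagonalisable. More general linear models appear in \citet{BB} and \citet{Dei}.

Each of these time series results prescribes a structure for the whole data array, and finds the LSD of a Gaussian array with the same covariances. They do not cover, for example, a general Markov chain on $\R^p$. Nor can their conclusion hold in general: multiplying the $X_t$ by independent random signs leaves $S_n$ unchanged and turns the series into a white noise.

In this work we prove a theorem for time series which, like that of Bai and Zhou for independent samples, needs no model. Its distributional hypothesis concerns the law of the \emph{single} vector $X_0$. Within the mixing time, which may be almost as long as the sample, the dependence is arbitrary. The resulting equation explains when \eqref{yao} holds and gives the LSD when it does not.

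The proof cuts the series into long blocks. The difficulty is that the block sums are not small in norm, may have nearly macroscopic rank, and have an unknown internal structure. We borrow from \citet{BBvH} the idea that a small covariance of the matrix entries suppresses crossing terms. Their theory is Gaussian. Its extensions to independent and Markovian sums \citep{BvH,VWS} require summands of small norm, whereas $X_tX_t^\top/n$ has norm of order $p/n$. Our main new tool, Lemma~\ref{cross}, bounds the crossing terms through the law of $X_0$.

\section{A \MP\ type theorem for stationary processes}

For each $n$, let $(X_t)_{t\in\mathbb Z}$ be strictly stationary in $\R^p$, and put $\Sigma=\E X_0X_0^\top$. The dimension, the law of the process and the parameters $\kappa,m,\gamma$ below may depend on $n$. The constant $K\ge1$ does not. We write $\tau=p^{-1}\tr$, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. Let $\mathcal S$ be the class of matrix Stieltjes transforms
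\[
 Q(z)=\int_{[0,\infty)}\frac{\mu(dx)}{x-z},\qquad z\in\CC\setminus[0,\infty),
\]
where $\mu$ takes real nonnegative definite $p\times p$ values and has total mass $I$.

The hypothesis on $X_0$ is that, for some $\kappa\ge1$ and some random symmetric matrix $D_0$ with $\E D_0^2\le\kappa I$,
\begin{equation}\label{marg}
 \E(X_0^\top MX_0)^2\le\kappa\|M\|_2^2+\E(\tr MD_0)^2\quad\text{for all symmetric }M.
\end{equation}
If $\|\Sigma\|\le K$ and $\var(X_0^\top MX_0)\le C\|M\|_2^2$, this holds with $D_0=\Sigma$ and bounded $\kappa$. That covers centred vectors with independent coordinates of bounded fourth moment, their bounded linear images, and centred laws with a bounded Poincar\'e constant. A random $D_0$ also allows mixtures of such laws, as in stochastic volatility models.

We use two measures of dependence. The first is
\[
 \theta(m)=\inf\frac1{mp}\sum_{t=1}^m\E|X_t-X_t^*|^2,
\]
where the infimum is over couplings in which $(X_t^*)_{1\le t\le m}$ is distributed as $(X_t)_{1\le t\le m}$ and is independent of $(X_t)_{t\le0}$. It is a quadratic version of Ornstein's very weak Bernoulli coefficient. The second is the maximal correlation $\rho(h)$ between $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge h)$.

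\begin{theorem}\label{main}
Suppose that there are integers $m=m(n)\ge1$ for which the following hold as $n\to\infty$:
\begin{enumerate}
\item $\|\Sigma\|\le K$, and $X_0$ satisfies \eqref{marg};
\item $\kappa m/n\to0$, and either $\kappa m/n=O(p^{-\delta})$ for some $\delta>0$ or $\E\tau(S_n^2)$ is bounded;
\item either \textup{(a)} $\theta(m)\to0$, or \textup{(b)} $\rho(h)\le e^{-\gamma h}$ for all $h\ge1$, where $\gamma\in(0,1]$ and $\gamma m/\log(np)\to\infty$.
\end{enumerate}
Let $S_m=m^{-1}\sum_{t=1}^mX_tX_t^\top$. Then the equation
\begin{equation}\label{sol}
 zI=-Q^{-1}+\E\Big[S_m\Big(I+\frac mn\,QS_m\Big)^{-1}\Big],\qquad z\in\CC^+,
\end{equation}
has a unique solution $Q=Q(z)$ in $\mathcal S$. For $z\in\CC^+$ and nonrandom $B$ with $\|B\|\le1$,
\[
 \tau\big(B\{(S_n-zI)^{-1}-Q(z)\}\big)\to0\quad\text{in probability}.
\]
In particular, the L\'evy distance between $F_n$ and the nonrandom distribution $F_n^\circ$ with Stieltjes transform $\tau(Q)$ tends to zero in probability.
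\end{theorem}

All proofs are in Section~\ref{proofs}. The theorem does not require $p$ and $n$ to be comparable. In the language of free probability, \eqref{sol} defines an operator-valued compound Poisson law \citep{Spe}.

For bounded $\kappa$, Berbee's coupling gives Condition 3(a) whenever the $\beta$-mixing coefficient tends to zero at some lag $o(m)$. Resampling the past innovations gives it for uniformly contractive recursions. The same device gives it for independent copies of any fixed square integrable causal function of i.i.d.\ variables, including long memory processes. Condition 3(b) is meant for functions of a Markov chain with absolute $L^2$ spectral gap $\gamma$, for which $\rho(h)\le(1-\gamma)^h$.

We do not know whether the second half of Condition 2, or the logarithm in 3(b), can be removed. For independent coordinates, \citet{MPel} need weaker moment and regularity assumptions than ours and obtain almost sure convergence.

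\subsection{The scalar equation and optimality of the time scale}

Call the process \emph{symmetric} if its law is unchanged when the same permutation and sign changes are applied to the coordinates of every $X_t$. This does not make the coordinates independent. Consider the local Gram matrix
\[
 N=\big(p^{-1}X_i^\top X_j\big)_{1\le i,j\le m},
\]
and let $H_n$ be its expected ESD. Put $c_n=p/n$.

\begin{corollary}\label{scalar}
For a symmetric process, the solution of \eqref{sol} is $Q=sI$, where
\begin{equation}\label{solH}
 z=-\frac1s+\int\frac{x}{1+c_nsx}\,dH_n(x).
\end{equation}
Suppose also that the conditions of Theorem~\ref{main} hold, $c_n\to c\in(0,\infty)$ and $H_n\to H$ weakly. Then $F_n$ converges weakly in probability to the LSD given by \eqref{solH} with $(c,H)$ in place of $(c_n,H_n)$.
\end{corollary}

Equation \eqref{yao} is the case where $H$ is the law of $2\pi f(\lambda)$ for uniform $\lambda$. By Szeg\H{o}'s theorem, that law is the limiting spectrum of the Toeplitz matrix $\E N$. So the linear theory uses the spectrum of the expected Gram matrix, whereas the general law uses the expected spectrum of the Gram matrix.

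The requirement $\kappa m/n\to0$ is sharp for every size of $\kappa$.

\begin{proposition}\label{sharp}
Let $c_n\to c\in(0,1)$, $2\le\kappa=o(n)$, $0<\varepsilon<c(1-c)/8$ and $\gamma=\kappa/(\varepsilon n)$. There is a symmetric process which satisfies Condition~1 with this $\kappa$, has bounded $\E\tau(S_n^2)$, and has $\theta(j)\le2/(\gamma j)$ for all $j$, but for which the conclusion of Theorem~\ref{main} fails for every choice of $m=o(n)$.
\end{proposition}

The mixing time here is $1/\gamma=\varepsilon n/\kappa$. If it were $o(n/\kappa)$, the theorem would apply with any $m$ such that $1/\gamma\ll m\ll n/\kappa$.

\subsection{When the spectral density gives the LSD}

Suppose that the process is centred and has a spectral density matrix $f$, so that $\E X_hX_0^\top=\int_0^{2\pi}e^{ih\lambda}f(\lambda)\,d\lambda$. Put $\tf=2\pi\operatorname{Re}f$, the real part being taken entrywise. The equation of the linear theory, which contains \eqref{yao} and the covariance equation of \citet{LAP}, is
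\begin{equation}\label{solf}
 zI=-Q^{-1}+\frac1{2\pi}\int_0^{2\pi}\frac{\tf(\lambda)}{1+c_n\tau(\tf(\lambda)Q)}\,d\lambda.
\end{equation}
It has a unique solution $Q^f$ in $\mathcal S$ by Proposition~\ref{algo} below. Let $F_n^f$ have Stieltjes transform $\tau(Q^f)$, and write $N_Q=(p^{-1}X_i^\top QX_j)_{1\le i,j\le m}$.

\begin{theorem}\label{second}
In addition to the conditions of Theorem~\ref{main}, suppose that $c_n\to c\in(0,\infty)$ and $\sup_\lambda\tau(\tf(\lambda))\le K$.
\begin{enumerate}
\item For every $\eta>0$, $\int\log(\eta+x)\,dF_n^\circ\le\int\log(\eta+x)\,dF_n^f+o(1)$.
\item The L\'evy distance between $F_n$ and $F_n^f$ tends to zero in probability if and only if
\begin{equation}\label{crit}
 m^{-1}\E\|N_Q-\E N_Q\|_1\to0\quad\text{for }Q=Q^f(-\eta)\text{ and every }\eta>0.
\end{equation}
\end{enumerate}
\end{theorem}

This identifies exactly which uniformly mixing series with the covariances of Yao's model obey his law. No symmetry is needed.

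\begin{corollary}\label{iff}
Let $c_n\to c\in(0,\infty)$, let \eqref{marg} hold with bounded $\kappa$, and let $\sup_n\theta(j)\to0$ as $j\to\infty$. Suppose that the process is centred and $\E X_hX_0^\top=r_hI$, where $(r_h)$ has a bounded spectral density $f$ not depending on $n$. Then $F_n$ converges in probability to the LSD \eqref{yao} if and only if
\[
 p^{-1}X_0^\top X_h\to r_h\quad\text{in probability, for every }h\ge0.
\]
\end{corollary}

As an example of Theorem~\ref{second}, let $X_t=g(X_{t-1})+\varepsilon_t$. Suppose that $g$ has Lipschitz constant at most a fixed number less than one, and that the i.i.d.\ innovations have a bounded Poincar\'e constant. The pair $(X_0,X_h)$ is a uniformly Lipschitz function of the innovations, so it has a bounded Poincar\'e constant too. After centring, $\kappa$ is bounded, $\theta(m)=O(1/m)$, the autocovariances decay geometrically, and the entries of $N_Q$ have variance $O(1/p)$. Hence \eqref{crit} holds with $m=\lfloor\sqrt n\rfloor$, and all these nonlinear autoregressions obey \eqref{solf}.

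\subsection{Application to a random coefficient autoregression}

Let $c_n\to c\in(0,\infty)$ and
\[
 X_t=\phi_tX_{t-1}+\sqrt{1-\phi_t^2}\;\varepsilon_t .
\]
The $\phi_t\in[-1,1]$ are i.i.d.\ with $\E\phi_t^2<1$. They are independent of the entries of the $\varepsilon_t$, which are i.i.d.\ and symmetric, with variance one and finite fourth moment. Neither law depends on $n$. The process is symmetric, $\kappa$ is bounded and $\theta(m)=O(1/m)$, so $m$ may tend to infinity as slowly as we like.

For fixed $m$, the law of large numbers given $(\phi_t)$ shows that $N$ converges to the correlation matrix $R_m$ with entries $\phi_{i+1}\cdots\phi_j$ for $i<j$. The Kalman factorisation gives, for $u>0$,
\[
 \det(I+uR_m)=\prod_{t=1}^m(1+uP_t),\qquad P_1=1,\quad P_t=\frac{\phi_t^2P_{t-1}}{1+uP_{t-1}}+1-\phi_t^2 .
\]
The recursion preserves $[0,1]$ and has Lipschitz constant $\phi_t^2$, so $P_t$ converges in law to a variable $P(u)$. It follows that $H_n\to H$, where $\int\log(1+ux)\,dH=\Lambda(u):=\E\log(1+uP(u))$. The LSD is therefore determined by
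\[
 z=-\frac1s+\Lambda'(cs),\qquad z<0.
\]
The autocovariance at lag $h$ is $(\E\phi_1)^{|h|}I$, but $p^{-1}X_0^\top X_1\to\phi_1$. By Corollary~\ref{iff}, the LSD agrees with \eqref{yao} only when $\phi_1$ is constant.

\medskip\noindent\textbf{Case of repeated values.}\quad If $\phi_t\in\{0,1\}$ has mean $\phi$, then $R_m$ consists of all-ones blocks of geometric length, and
\[
 z=-\frac1s+(1-\phi)^2\sum_{j\ge1}\frac{j\phi^{j-1}}{1+cjs}.
\]

\subsection{Application to the Metropolis algorithm}

Let $V:\R\to\R$ be even and $C^3$, with $V''$ and $V'''$ bounded and $\inf V''>0$. Let $(X_t)$ be the stationary random walk Metropolis chain with target density proportional to $\prod_ie^{-V(x_i)}$ and proposal increments $\mathcal N(0,l^2I/p)$, for a fixed $l>0$. Its coordinates interact through the common acceptance step. Error bounds for covariance estimation from Markov chains are given by \citet{KZ}; here we obtain the exact limiting spectrum.

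Let $Y$ be the stationary solution of $dY_t=dW_t-\frac12V'(Y_t)\,dt$. Put $r(t)=\E Y_0Y_t$, $\widehat r(\omega)=\int_\R r(t)e^{i\omega t}dt$ and
\[
 \alpha=2l^2\,\PP\Big\{\mathcal N(0,1)>\tfrac l2\sqrt{\E V'(Y_0)^2}\Big\}.
\]

\begin{proposition}\label{rwm}
If $n/p^2\to a\in(0,\infty)$, then $F_n$ converges weakly in probability to the distribution whose Stieltjes transform satisfies
\[
 z=-\frac1s+\frac1{2\pi}\int_\R\frac{\widehat r(\omega)}{1+s\,\widehat r(\omega)/(\alpha a)}\,d\omega,\qquad z<0.
\]
For the standard Gaussian target this is $z=-1/s+\{1+4s/(\alpha a)\}^{-1/2}$.
\end{proposition}

The step size and the run length enter only through $\alpha a$. So the acceptance rate $0.234$ of \citet{RGG}, which maximises $\alpha$, minimises the number of steps needed to reach any of these LSDs.

\section{A numerical method for solving the equation}

Write either of \eqref{sol} and \eqref{solf} as $Q=\{-zI+\Gamma(Q)\}^{-1}$. On real positive definite matrices, $\Gamma$ is the gradient of
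\[
 \Phi(Q)=\frac nm\,\E\log\det\Big(I+\frac mnQS_m\Big)
 \quad\text{or}\quad
 \Phi(Q)=\frac n{2\pi}\int_0^{2\pi}\log\{1+c_n\tau(\tf Q)\}\,d\lambda,
\]
respectively. For $\eta>0$ define
\[
 J_\eta(Q)=p^{-1}\Phi(Q)+\eta\,\tau(Q)-\tau(\log Q)-1,
\]
and let $\mathcal Q_\eta$ be the set of real symmetric $Q$ with $(\eta+K)^{-1}I\le Q\le\eta^{-1}I$.

\begin{description}
\item[Algorithm] Start from $Q_0(z)=-z^{-1}I$ and iterate
\[
 Q_{j+1}(z)=\{-zI+\Gamma(Q_j(z))\}^{-1}.
\]
At $z=x+i\varepsilon$, the limit of $\pi^{-1}\Im\,\tau(Q_j(z))$ is the density at $x$ of the spectral law smoothed by the Cauchy kernel of width $\varepsilon$.
\end{description}

For \eqref{sol}, this uses only the law of $m$ consecutive observations. Iterations of this kind are studied by \citet{HLN} and \citet{HRS}. The convexity used in our proof is familiar in robust covariance estimation \citep{Wie}.

\begin{proposition}\label{algo}
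Suppose only that $\|\Sigma\|\le K$. For either equation, $Q_j$ converges on $\CC\setminus[0,\infty)$ to the unique solution $Q$ in $\mathcal S$. The matrix $Q(-\eta)$ lies in $\mathcal Q_\eta$ and is the unique minimiser of $J_\eta$. The distribution $F$ with Stieltjes transform $\tau(Q)$ has mean at most $K$, and
\begin{equation}\label{varf}
 \int\log(\eta+x)\,dF(x)=\min_{R>0}J_\eta(R).
\end{equation}
Moreover, with $C=C(K,\eta)$,
\begin{equation}\label{stab}
 \|R-Q(-\eta)\|_2^2\le C\,\|R\{\eta I+\Gamma(R)\}-I\|_1\quad\text{for all }R\in\mathcal Q_\eta .
\end{equation}
\end{proposition}

\section{Proofs}\label{proofs}

Constants $C$ may depend on $K$, $\eta$ and the constants in the hypotheses. They do not depend on $n$ or on the truncation level $L$. For $A\ge0$ put
\[
 T(A,Q)=A(I+QA)^{-1}=A^{1/2}(I+A^{1/2}QA^{1/2})^{-1}A^{1/2}.
\]
For $Q>0$ we also have
\begin{equation}\label{wood}
 (Q^{-1}+A)^{-1}=Q-Q\,T(A,Q)\,Q .
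\end{equation}
Thus $0\le T(A,Q)\le A$, $T(A,Q)\le Q^{-1}$, and $T(A,Q)$ decreases in $Q$. In \eqref{sol}, $\Gamma(Q)=(n/m)\E T(A,Q)$ with $A=(m/n)S_m$. We shall often use the fact that, for $U,U'\ge0$,
\begin{equation}\label{pert}
 \|(U+\eta I)^{-1}-(U'+\eta I)^{-1}\|_1\le\min\{\eta^{-2}\|U-U'\|_1,\ \eta^{-1}\operatorname{rank}(U-U')\}.
\end{equation}

\subsection*{Proof of Proposition~\ref{algo}}

\emph{Convexity.} For $P,R>0$, let $Z=\log(P^{-1/2}RP^{-1/2})$ and
\begin{equation}\label{geo}
 P_u=P^{1/2}e^{uZ}P^{1/2},\qquad u\in\R,
\end{equation}
so that $P_0=P$ and $P_1=R$. Expansion in principal minors, in an eigenbasis of $Z$, shows that $\det(I+P_uA)$ is a nonnegative combination of exponentials of $u$. So is $1+c_n\tau(\tf P_u)$. Hence $\Phi(P_u)$ is convex in $u$. Since $\tau(\log P_u)$ is affine,
\begin{equation}\label{conv}
 \frac{d^2}{du^2}J_\eta(P_u)\ge\eta\,\tau(PZ^2e^{uZ}).
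\end{equation}
Thus $J_\eta$ has at most one critical point, and any critical point is its minimiser. The critical points are the solutions of $Q^{-1}=\eta I+\Gamma(Q)$.

\emph{The iteration.} A holomorphic complex symmetric function $Q$ on $\CC^+$ belongs to $\mathcal S$ exactly when $\Im Q\ge0$, $\Im(zQ)\ge0$ and $-iyQ(iy)\to I$ as $y\to\infty$; see \citet[Proposition 2.2]{HLN}. For such a $Q$, let $M$ be $I+A^{1/2}QA^{1/2}$ or the scalar $1+c_n\tau(\tf Q)$. Then $\Im M\ge0$ and $\Im(zM)\ge\Im z$. Therefore $M$ is invertible, and
\[
 \Im\Gamma(Q)\le0,\qquad\Im\{\Gamma(Q)/z\}\le0,\qquad\|\Gamma(Q)/z\|\le K/\Im z.
\]
It follows that $\{-zI+\Gamma(Q)\}^{-1}\in\mathcal S$, so every $Q_j$ is in $\mathcal S$.

For $Q>0$, $\Gamma(Q)$ decreases in $Q$ and lies between $0$ and $KI$. So at $z=-\eta$ the iteration map is increasing and preserves $\mathcal Q_\eta$. It starts at the largest element of $\mathcal Q_\eta$, hence $Q_j(-\eta)$ decreases to a fixed point. By Vitali's theorem, $Q_j$ converges on $\CC\setminus[0,\infty)$ to a solution $Q$. This is the transform of the vague limit of the corresponding measures. No mass is lost, because $\eta Q(-\eta)\ge\eta(\eta+K)^{-1}I$. Any solution in $\mathcal S$ gives a critical point of $J_\eta$ at $z=-\eta$, which proves uniqueness.

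The mean of $F$ is $\lim_{\eta\to\infty}\eta\{1-\eta\tau(Q(-\eta))\}\le K$. Both sides of \eqref{varf} have derivative $\tau(Q(-\eta))$ in $\eta$, and both equal $\log\eta+o(1)$ as $\eta\to\infty$. This proves \eqref{varf}.

\emph{Stability.} Take $P=Q(-\eta)$ and $R\in\mathcal Q_\eta$ in \eqref{geo}. Then $\|Z\|\le C$ and $\|R-P\|_2\le C\|Z\|_2$. The function $\varphi(u)=pJ_\eta(P_u)$ has $\varphi'(0)=0$, so \eqref{conv} gives $\|Z\|_2^2\le C\varphi'(1)$. Finally,
\[
 \varphi'(1)=\tr\big[\{\Gamma(R)+\eta I-R^{-1}\}P^{1/2}Ze^ZP^{1/2}\big]\le C\|R\{\eta I+\Gamma(R)\}-I\|_1 .
\]
This proves \eqref{stab}.

\subsection*{Proof of Theorem~\ref{main}}

Put $k=\lfloor n/m\rfloor$, $A=(m/n)S_m$, $v^2=\kappa m/n$ and $D=(m/n)^{1/2}D_0$. Then $v\to0$ and $k\to\infty$. By Jensen's inequality and stationarity, $\E(\tr MS_m)^2\le\E(X_0^\top MX_0)^2$, whatever the dependence inside the block. Hence
\begin{equation}\label{block}
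 k\E A\le KI,\qquad k\E(\tr MA)^2\le v^2\|M\|_2^2+\E(\tr MD)^2,\qquad\E D^2\le v^2I.
\end{equation}
Taking $M=I$ gives
\begin{equation}\label{trA}
 k\E(\tr A)^2\le2v^2p^2 .
\end{equation}
There is also a fixed integer $q\ge1$ such that
\begin{equation}\label{q}
 v^{2q-2}\,k\E\|A\|_2^2\le Cp .
\end{equation}
Indeed, if $v^2=O(p^{-\delta})$, use $\|A\|_2\le\tr A$ and \eqref{trA}, and take $q=1+\lceil1/\delta\rceil$. If $\E\tau(S_n^2)$ is bounded, take $q=1$. In that case $k\E\tr A^2\le\E\tr S_n^2$, because the product of two nonnegative definite matrices has nonnegative trace.

For $L\ge1$, let $\hA=\min(A,L)$, defined by truncating eigenvalues. Truncation need not preserve the middle inequality in \eqref{block}. The next lemma gets around this by testing $\hA$ only with order-preserving maps.

\begin{lemma}\label{cross}
Let $\hA_1,\hA_2$ be independent copies of $\hA$. For every nonrandom symmetric $R$ with $\|R\|\le1$,
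\[
 k^2\,\E\tr\{(\hA_1R\hA_2R)^2\}\le CL^2v^{1/q}p .
\]
\end{lemma}

\begin{proof}
We work in the Euclidean space of symmetric matrices with $\langle M,M'\rangle=\tr MM'$. Put $\sigma^2=KL$, $Y=RAR$, $\hY=R\hA R$ and
\[
 \Psi(M)=k\E[\hY M\hY].
\]
The quantity to be bounded is $k\E\langle\hA,\Psi\hA\rangle$. The operator $\Psi$ is self-adjoint and nonnegative definite, and it preserves the matrix order. Its norm is at most $\sigma^2$, because $\tr(M\hY M\hY)\le\tr(M^2\hY^2)$ and $k\E\hY^2\le\sigma^2I$.

\emph{A splitting.} Let $\mathcal D(M)=\E[\langle M,D\rangle D]$ and $\mathcal W=v^2\mathrm{Id}+\mathcal D$. By \eqref{block}, the second moment operator $k\E[A\otimes A]$ is at most $\mathcal W$. Write $A=A'+A''$ with $A'=v^2\mathcal W^{-1}A$ and $A''=\mathcal D\mathcal W^{-1}A$. Then
\[
 k\E[A'\otimes A']\le v^4\mathcal W^{-1}\le v^2\mathrm{Id},\qquad
 k\E[A''\otimes A'']\le\mathcal D\mathcal W^{-1}\mathcal D\le\mathcal D .
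\]
For a vector $x$, $|A''x|^2$ is a sum of squares of linear forms in $A''$. So the second bound gives $k\E A''^2\le\E D^2\le v^2I$. Conjugating by $R$, we get $Y=Y'+Y''$ with
\[
 k\E\langle M,Y'\rangle^2\le v^2\|M\|_2^2,\qquad k\E Y''^2\le v^2I .
\]

\emph{Few eigenvalues of $\Psi$ are large.} Let $\psi_1\ge\cdots\ge\psi_p$ be the $p$ largest eigenvalues of $\Psi$, with orthonormal eigenvectors $E_1,\ldots,E_p$. The map $\Theta(M)=\sum_{i\le p}E_iME_i$ preserves order. Its squared Hilbert--Schmidt norm is at most $\sum_{i,j}(\tr E_iE_j)^2=p$. Since $0\le\hY\le Y$,
\[
 \sum_{i\le p}\psi_i=k\E\langle\hY,\Theta\hY\rangle\le k\E\langle\hY,\Theta Y'\rangle+k\E\langle\hY,\Theta Y''\rangle .
\]
The first term on the right is at most
\[
 (k\E\|\hY\|_2^2)^{1/2}(k\E\|\Theta Y'\|_2^2)^{1/2}\le(\sigma^2p)^{1/2}(v^2p)^{1/2}.
\]
The second equals $\sum_ik\E\tr(E_i\hY E_iY'')$, which is at most
\[
 \Big(\sum_ik\E\|E_i\hY\|_2^2\Big)^{1/2}\Big(\sum_ik\E\|E_iY''\|_2^2\Big)^{1/2}\le(\sigma^2p)^{1/2}(v^2p)^{1/2}.
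\]
Hence $\psi_p\le2\sigma v$, and the same bound holds for all the remaining eigenvalues.

\emph{Conclusion.} By \eqref{block}, $k\E\sum_{i\le p}\langle E_i,A\rangle^2\le v^2p+\E\|D\|_2^2\le2v^2p$. Also $0\le\Psi^q\hA\le\Psi^qA$, and $\|\cdot\|_2$ is monotone on nonnegative definite matrices. Together with \eqref{q}, this gives
\[
 k\E\|\Psi^q\hA\|_2^2\le k\E\|\Psi^qA\|_2^2\le2\sigma^{4q}v^2p+(2\sigma v)^{2q}k\E\|A\|_2^2\le C\sigma^{4q}v^2p .
\]
Finally $k\E\|\hA\|_2^2\le\sigma^2p$. H\"older's inequality in an eigenbasis of $\Psi$ now yields
\[
 k\E\langle\hA,\Psi\hA\rangle\le(\sigma^2p)^{1-1/(2q)}(C\sigma^{4q}v^2p)^{1/(2q)}\le C\sigma^4v^{1/q}p .\qedhere
\]
\end{proof}

We first prove the convergence in the theorem at $z=-\eta<0$. All the resolvents are symmetric, so by linearity we may assume that $B$ is real symmetric with $0\le B\le I$.

\medskip\emph{Step 1: independent blocks.} Let $A_1,\ldots,A_k$ be independent copies of $A$, and let $S^*=\sum_jA_j$. Put $G=(\eta I+\sum_j\hA_j)^{-1}$. Define $G_1$ and $G_{12}$ in the same way, omitting the first block and the first two blocks respectively. Let $\bG=\E G_1$. Operator convexity of the inverse shows that $\bG\in\mathcal Q_\eta$.

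By \eqref{wood},
\begin{equation}\label{loo}
 0\le G_1-G\le G_1\hA_1G_1,\qquad0\le G_{12}-G_1\le G_{12}\hA_2G_{12}.
\end{equation}
Let $W=\hA_1^{1/2}(G_1-\bG)\hA_1^{1/2}$, which is centred given $A_1$. Apply the Efron--Stein inequality given $A_1$, then \eqref{loo}, then Lemma~\ref{cross} given $G_{12}$ with $R=\eta G_{12}$. This gives
\begin{equation}\label{W}
 k\E\|W\|_2^2\le k^2\,\E\|\hA_1^{1/2}G_{12}\hA_2G_{12}\hA_1^{1/2}\|_2^2\le CL^2v^{1/q}p .
\end{equation}

Since $G\hA_1=G_1T(\hA_1,G_1)$, exchangeability gives $I=\eta\E G+k\E[G_1T(\hA_1,G_1)]$. As $G_1$ is independent of $A_1$, it follows that
\begin{align*}
 \bG\{\eta I+\Gamma(\bG)\}-I
 &=\eta(\bG-\E G)+\bG\{\Gamma(\bG)-k\E T(\hA_1,\bG)\}\\
 &\quad+k\E\big[G_1\{T(\hA_1,\bG)-T(\hA_1,G_1)\}\big].
\end{align*}
We bound the three terms in trace norm. The first is at most $Cp/k$ by \eqref{loo}.

For the second, \eqref{wood} shows that $T(A,\bG)-T(\hA,\bG)$ has norm at most $\eta+K$ and rank at most $\operatorname{rank}(A-\hA)\le L^{-1}\tr A$. Also $0\le n/m-k<1$. So the second term is at most $Cp(1/L+1/k)$.

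For the third, write
\[
 T(\hA_1,\bG)-T(\hA_1,G_1)=\hA_1^{1/2}M_1^{-1}WM_2^{-1}\hA_1^{1/2},
\]
where $M_1=I+\hA_1^{1/2}\bG\hA_1^{1/2}\ge I$ and $M_2=I+\hA_1^{1/2}G_1\hA_1^{1/2}\ge I$. By H\"older's inequality for Schatten norms, this matrix has trace norm at most $\|\hA_1\|_2\|W\|_2$. By Cauchy--Schwarz and \eqref{W}, the third term is at most $CL^{3/2}v^{1/(2q)}p$.

The stability bound \eqref{stab} now gives $\limsup_np^{-1}\|\bG-Q(-\eta)\|_2^2\le C/L$. Moreover, by Efron--Stein, \eqref{loo} and \eqref{trA},
\begin{equation}\label{varG}
 \var\tau(BG)\le k\E\{\tau(G_1-G)\}^2\le Cv^2 .
\end{equation}
By \eqref{pert}, removing the truncation changes $G$ by at most $Cp/L$ in expected trace norm. Letting $n\to\infty$ and then $L\to\infty$, we obtain
\begin{equation}\label{indep}
 \E\big|\tau\big(B\{(S^*+\eta I)^{-1}-Q(-\eta)\}\big)\big|\to0 .
\end{equation}

\medskip\emph{Step 2: Condition 3(a).} Choose a coupling of cost at most $\theta(m)+1/n$. By stationarity and the transfer theorem, we can realise a copy of the $j$th block $(X_t)_{(j-1)m<t\le jm}$, coupled in this way, as a function of $(X_t)_{t\le jm}$ and a fresh uniform variable. This copy is independent of $(X_t)_{t\le(j-1)m}$ together with the earlier uniform variables, and hence of the earlier copies. We get a sequence $(X_t^*)_{t\ge1}$ of i.i.d.\ blocks. Use its first $k$ blocks to form $S^*$. By Cauchy--Schwarz,
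\[
 p^{-1}\E\|S_n-S^*\|_1\le2\sqrt{K\{\theta(m)+1/n\}}+Km/n\to0 .
\]
So \eqref{indep} also holds for $S_n$, by \eqref{pert}.

\medskip\emph{Step 3: Condition 3(b).} Choose integers $\ell$ with $\ell/m\to0$ and $\gamma\ell/\log(np)\to\infty$. Set
\[
 U=\sum_{j=1}^k\min\Big(\frac1n\sum_{t=(j-1)m+1}^{jm-\ell}X_tX_t^\top,\ L\Big),
\]
and let $U^*$ be the same sum formed from independent blocks. By \eqref{pert}, the resolvents of $U$ and $S_n$ differ by at most $\{C/L+o(1)\}p$ in expected trace norm. The same is true of $U^*$ and $S^*$. Define measures $\mu,\mu^*$ by $\int g\,d\mu=\tau(Bg(U))$ and $\int g\,d\mu^*=\tau(Bg(U^*))$. In view of \eqref{indep}, it suffices to prove the following for fixed $L$: every subsequence has a further subsequence along which $\mu$ and $\mu^*$ converge weakly in probability to the same nonrandom measure.

Since $e^x\le1+e^Lx$ on $[0,L]$, repeated use of the Golden--Thompson inequality gives
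\[
 \E\tau(e^{U^*})\le(1+Ke^L/k)^k\le\exp(Ke^L).
\]
Pass to a subsequence along which $\E\mu^*\to\nu$ weakly. The measure $\nu$ has an exponential moment, so it is determined by its moments. The proof of \eqref{varG} applies to $U^*$ for every $\eta>0$, so $\mu^*\to\nu$ in probability. By the exponential bound, every moment of $\mu^*$ then converges in $L^2$ to that of $\nu$.

Fix $r\ge1$, and expand $\tau(BU^r)$ or its square in matrix entries. There are at most $(kp)^{2r+2}$ terms. Each is a product of functions of at most $2r$ distinct blocks, and the product of their sup norms is at most $L^{2r}$. The blocks are separated by at least $\ell$. Splitting them off in time order shows that making them independent changes the expectation of a term by at most $2rL^{2r}\rho(\ell)$. Since $(np)^{2r+2}\rho(\ell)\to0$, the first two moments of $\tau(BU^r)$ have the same limits as those of $\tau(BU^{*r})$. Thus every moment of $\mu$ converges in $L^2$ to that of $\nu$, and $\mu\to\nu$ in probability.

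\medskip\emph{Step 4: complex $z$.} The functions $\tau(B\{(S_n-zI)^{-1}-Q(z)\})$ are holomorphic and locally uniformly bounded on $\CC\setminus[0,\infty)$. Every subsequence has a further subsequence along which they tend to zero almost surely at all negative rationals. By Vitali's theorem they then tend to zero everywhere. The last assertion of the theorem follows with $B=I$, since the $F_n^\circ$ have means at most $K$ and are therefore tight.

\subsection*{Proof of Corollary~\ref{scalar}}

For a signed permutation matrix $O$, the function $OQO^\top$ also solves \eqref{sol}. By uniqueness $Q$ commutes with all such $O$, so $Q=sI$. The nonzero eigenvalues of $S_m$ are those of $(p/m)N$. Applying $\tau$ to \eqref{sol} therefore gives \eqref{solH}. At $z=-\eta$ this equation reads
\begin{equation}\label{real}
 1=\eta s+\int\frac{sx}{1+c_nsx}\,dH_n(x).
\end{equation}
The right side increases in $s>0$ with slope at least $\eta$, and it converges pointwise. So the roots converge. Tightness of $(F_n^\circ)$ and Theorem~\ref{main} finish the proof.

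\subsection*{Proof of Proposition~\ref{sharp}}

Let $X_{it}=\sqrt\kappa\,\xi_{it}\zeta_{it}$, where the $\zeta_{it}$ are independent random signs. Independently of the signs and of each other, the $(\xi_{it})_t$ are stationary Bernoulli$(1/\kappa)$ chains, resampled with probability $\gamma$ at each step. The coordinates of $X_0$ are independent with variance one and fourth moment $\kappa$, so \eqref{marg} holds with $D_0=I$. Running an independently started copy with the same signs and resampling variables gives $\theta(j)\le2/(\gamma j)$.

We have $\E X_{i0}^2X_{ih}^2=1+(\kappa-1)(1-\gamma)^{|h|}$. Hence, for any block length $m$,
\[
 \int(x-1)^2dH_n(x)=\frac1m\E\|N-I\|_2^2\le\frac{m+2\kappa/\gamma}p .
\]
The case $m=n$ shows that $\E\tau(S_n^2)$ is bounded. For $m=o(n)$, Chebyshev's inequality gives $H_n([\frac12,\infty))\ge b-o(1)$, where $b=1-8\varepsilon/c>c$. Then \eqref{real} gives $1\ge\{b-o(1)\}s/(2+c_ns)$. So $\limsup_ns(-\eta)\le2/(b-c)$ for every $\eta>0$.

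On the other hand, each row of the data matrix vanishes, independently of the others, with probability
\[
 (1-1/\kappa)(1-\gamma/\kappa)^{n-1}\ge\tfrac12e^{-1/\varepsilon}-o(1).
\]
Hence $\tau((S_n+\eta I)^{-1})\ge e^{-1/\varepsilon}/(3\eta)$ with probability tending to one. For small $\eta$ this exceeds $2/(b-c)$, so $F_n$ and $F_n^\circ$ stay apart.

\subsection*{Proof of Theorem~\ref{second} and Corollary~\ref{iff}}

Fix $\eta>0$. Let $\Phi,J$ refer to \eqref{sol}, and let $\Phi^f,J^f$ refer to \eqref{solf}. The estimates below are uniform over $0<Q\le bI$, for any fixed $b$.

The Toeplitz matrix $\mathcal T_r=(p^{-1}\E X_i^\top QX_j)_{i,j\le r}$ has symbol $\tau(\tf Q)\in[0,bK]$, and $\mathcal T_m=\E N_Q$. For fixed $n$, Szeg\H{o}'s theorem \citep[Sect.~5.2]{GS} gives
\[
 \lim_{r\to\infty}r^{-1}\log\det(I+c_n\mathcal T_r)=n^{-1}\Phi^f(Q).
\]
We claim that, uniformly in $j$,
\[
 (jm)^{-1}\|\mathcal T_{jm}-\operatorname{diag}(\mathcal T_m,\ldots,\mathcal T_m)\|_1\to0\qquad(n\to\infty).
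\]
Under 3(a), the block diagonal matrix is the analogue of $\mathcal T_{jm}$ for the centred sequence $(X_t^*)$ of Step 2, and the claim follows from Cauchy--Schwarz. Under 3(b), set to zero the rows and columns of the difference indexed by the last $\ell$ times of each block. This costs at most $Cj\ell$ in trace norm. The remaining entries have lag $h\ge\ell$ and modulus at most $bKe^{-\gamma h}$. Their row sums are at most $Ce^{-\gamma\ell}/\gamma$, which tends to zero because $\gamma\ge1/n$ for large $n$. This proves the claim.

The map $M\mapsto\log\det(I+M)$ is 1-Lipschitz in trace norm on nonnegative definite matrices. Also $\Phi(Q)=(n/m)\E\log\det(I+c_nN_Q)$. Therefore
\begin{equation}\label{gap}
 J^f(Q)-J(Q)=g(Q)+o(1),\qquad g(Q)=\frac1{c_nm}\E\tr(M-I-\log M)\ge0,
\end{equation}
where $M=(I+c_n\mathcal T_m)^{-1/2}(I+c_nN_Q)(I+c_n\mathcal T_m)^{-1/2}$ has mean $I$. We have $M\ge C^{-1}I$. On $[C^{-1},\infty)$ the function $x-1-\log x$ is comparable to $\min(|x-1|,|x-1|^2)$. Hence $g(Q)\to0$ if and only if $m^{-1}\E\|N_Q-\E N_Q\|_1\to0$.

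Let $P=Q^f(-\eta)$. By \eqref{gap},
\[
 \min J\le J(P)=\min J^f-g(P)+o(1).
\]
By \eqref{varf} this proves part 1. If $F_n$ and $F_n^f$ merge, so do $F_n^\circ$ and $F_n^f$. Their means are bounded, so $\min J-\min J^f\to0$. Then $g(P)\to0$, which is \eqref{crit}.

Conversely, suppose that $g(P)\to0$. Take the path \eqref{geo} from $P$ to $Q(-\eta)$; it is uniformly bounded for $|u|\le1$. Put $\varphi(u)=J(P_u)$ and $\varphi_f(u)=J^f(P_u)$. Then $\varphi\le\varphi_f+o(1)$ and $\varphi(0)=\varphi_f(0)+o(1)$. Also $\varphi_f'(0)=0$. Moreover $\varphi_f''\le C$ on $[-1,1]$, because $w(u)=c_n\tau(\tf P_u)$ satisfies $\{\log(1+w)\}''\le\|Z\|^2w$. By convexity of $\varphi$, for $0<u\le1$,
\[
 \varphi(1)-\varphi(0)\ge\frac{\varphi(0)-\varphi(-u)}u\ge-Cu-\frac{o(1)}u .
\]
Letting $n\to\infty$ and then $u\to0$ gives $\min J-\min J^f\to0$. This holds for every $\eta$. So any pair of joint subsequential limits of $F_n^\circ$ and $F_n^f$ have the same transform $\int\log(\eta+x)\,dF$, and therefore coincide. Theorem~\ref{main} completes the proof of part 2.

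In Corollary~\ref{iff}, any $m\to\infty$ with $m\le\sqrt n$ is admissible. The matrix $Q^f$ is scalar and $F_n^f$ tends to the law \eqref{yao}, so \eqref{crit} becomes $m^{-1}\E\|N-\E N\|_1\to0$. The sum of the absolute values along a diagonal of a matrix is at most its trace norm. Hence
\[
 (m-h)\,\E|p^{-1}X_0^\top X_h-r_h|\le\E\|N-\E N\|_1,
\]
which proves necessity. For sufficiency, $p^{-1}|X_0|^2$ is nonnegative and converges in probability to its mean, so it is uniformly integrable. Then so is $p^{-1}X_0^\top X_h$, and each entry of $N-\E N$ tends to zero in $L^1$. It remains to let $m$ grow slowly enough.

\subsection*{Proof of Proposition~\ref{rwm}}

We use two known facts. First, the chain has absolute spectral gap $\gamma\ge1/(Cp)$, since the potential is strongly convex with Lipschitz gradient \citep[Theorem 1]{ALPW}. Second, any two coordinates of $(X_{\lfloor pt\rfloor})_{t\ge0}$ converge in law, locally uniformly, to independent copies of $(Y_{\alpha t})$ \citep[Theorem 1 and Sect.~2.2]{JLM}.

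The process is symmetric and $\kappa$ is bounded. So Theorem~\ref{main} applies with $m=\lfloor p^{3/2}\rfloor$, and \eqref{solH} holds. Fix $s>0$, and put $u=sp^2/n\to s/a$ and $\chi_u(x)=ux^2/(1+ux)$. Then
\begin{equation}\label{chi}
 \int\frac x{1+c_nsx}\,dH_n(x)=r(0)-\frac pm\,\E\tr\chi_u(N/p).
\end{equation}
The matrix $N/p$ has the same nonzero eigenvalues as the integral operator $\mathcal K$ on $L^2[0,m/p]$ with kernel $N_{\lceil px\rceil,\lceil py\rceil}$. Let $\mathcal R$ be the operator on the same space with kernel $r(\alpha(x-y))$.

The second fact, exchangeability and the bounded moments of the coordinates give $p^{-1}X_0^\top X_h\to r(\alpha t)$ in $L^2$ whenever $h/p\to t$. The first fact, applied to the entries of $X_0X_0^\top$, gives
\[
 \E(p^{-1}X_0^\top X_h)^2\le p^{-2}\{\|\Sigma\|_2^2+e^{-\gamma h}\E|X_0|^4\}\le C(p^{-1}+e^{-\gamma h}).
\]
Passing to the limit in this bound shows that $r$ decays exponentially. Since $m/p^2\to0$, it follows that $(p/m)\E\|\mathcal K-\mathcal R\|_2^2\to0$, while $(p/m)\|\mathcal R\|_2^2$ is bounded.

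For $x,y\ge0$ we have $|\chi_u(x)-\chi_u(y)|\le u(x+y)|x-y|$. By the Hoffman--Wielandt inequality, we may therefore replace $N/p$ by $\mathcal R$ in \eqref{chi}, with error $o(1)$. The operator $\mathcal R$ is a truncated convolution with symbol $\alpha^{-1}\widehat r(\omega/\alpha)$. The continuous form of Szeg\H{o}'s theorem \citep[Sect.~8.6]{GS} gives
\[
 \frac pm\tr\chi_u(\mathcal R)\to\frac1{2\pi}\int_\R\chi_{s/a}\{\alpha^{-1}\widehat r(\omega/\alpha)\}\,d\omega .
\]
Since $r(0)=(2\pi)^{-1}\int\widehat r$, the left side of \eqref{chi} converges to the integral term in the proposition. The roots of \eqref{real} then converge as in the proof of Corollary~\ref{scalar}. For $V(x)=x^2/2$ we have $\widehat r(\omega)=(\frac14+\omega^2)^{-1}$, and the integral term equals $\{1+4s/(\alpha a)\}^{-1/2}$.

\begin{thebibliography}{99}\small

\bibitem[Andrieu et~al.(2024)]{ALPW} Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34. arXiv:2211.08959.

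\bibitem[Bai and Zhou(2008)]{BZ} Bai, Z.D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 425--442.

\bibitem[Bandeira et~al.(2023)]{BBvH} Bandeira, A.S., Boedihardjo, M.T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 419--487.

\bibitem[Banna(2016)]{Ban} Banna, M. (2016). Limiting spectral distribution of Gram matrices associated with functionals of $\beta$-mixing processes. \emph{J. Math. Anal. Appl.} 433, 416--433.

\bibitem[Banna et~al.(2015)]{BMP} Banna, M., Merlev\`ede, F. and Peligrad, M. (2015). On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \emph{Stochastic Process. Appl.} 125, 2700--2726.

\bibitem[Bhattacharjee and Bose(2016)]{BB} Bhattacharjee, M. and Bose, A. (2016). Large sample behaviour of high dimensional autocovariance matrices. \emph{Ann. Statist.} 44, 598--628.

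\bibitem[Brailovskaya and van Handel(2024)]{BvH} Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34.

\bibitem[Deitmar(2026)]{Dei} Deitmar, B. (2026). Spectral approximation for the separable covariance mixture model. arXiv:2604.18181.

\bibitem[El Karoui(2009)]{EK} El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.} 19, 2362--2405.

\bibitem[Grenander and Szeg\H{o}(1958)]{GS} Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.

\bibitem[Hachem et~al.(2007)]{HLN} Hachem, W., Loubaton, P. and Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} 17, 875--930.

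\bibitem[Helton et~al.(2007)]{HRS} Helton, J.W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.} 2007.

\bibitem[Jourdain et~al.(2015)]{JLM} Jourdain, B., Leli\`evre, T. and Miasojedow, B. (2015). Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. \emph{Ann. Appl. Probab.} 25, 2263--2300.

\bibitem[Kook and Zhang(2024)]{KZ} Kook, Y. and Zhang, M.S. (2024). Covariance estimation using Markov chain Monte Carlo. arXiv:2410.17147.

\bibitem[Liu et~al.(2015)]{LAP} Liu, H., Aue, A. and Paul, D. (2015). On the \MP\ law for linear time series. \emph{Ann. Statist.} 43, 675--712.

\bibitem[Ma and Misiakiewicz(2026)]{MM} Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

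\bibitem[Mar\v{c}enko and Pastur(1967)]{MP} Mar\v{c}enko, V.A. and Pastur, L.A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.

\bibitem[Merlev\`ede and Peligrad(2016)]{MPel} Merlev\`ede, F. and Peligrad, M. (2016). On the empirical spectral distribution for matrices with long memory and independent rows. \emph{Stochastic Process. Appl.} 126, 2734--2760.

\bibitem[Pfaffel and Schlemm(2011)]{PS} Pfaffel, O. and Schlemm, E. (2011). Eigenvalue distribution of large sample covariance matrices of linear processes. \emph{Probab. Math. Statist.} 31. arXiv:1201.3828.

\bibitem[Roberts et~al.(1997)]{RGG} Roberts, G.O., Gelman, A. and Gilks, W.R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 110--120.

\bibitem[Silverstein(1995)]{Sil} Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55, 331--339.

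\bibitem[Speicher(1998)]{Spe} Speicher, R. (1998). Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. \emph{Mem. Amer. Math. Soc.} 132.

\bibitem[Van Werde and Sanders(2023)]{VWS} Van Werde, A. and Sanders, J. (2023). Sharp concentration for sums of matrices with Markovian dependence through universality. arXiv:2307.11632.

\bibitem[Wiesel(2012)]{Wie} Wiesel, A. (2012). Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.} 60, 6182--6189.

\bibitem[Yao(2012)]{Yao} Yao, J. (2012). A note on a \MP\ type theorem for time series. \emph{Statist. Probab. Lett.} 82, 22--28.

\end{thebibliography}

\end{document}
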